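# How Much Must Confidence Be Inflated? Sharp Bounds for Best-Arm Identification Over Bit-Constrained Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the distributed bandit model of Faizal, Girish, Hanawal and Karamchandani, each agent observes one arm and sends one of $M=2^B$ symbols whenever its sample count has grown by a factor $\alpha$. Their scheme ICQ widens the confidence intervals by the factor $(M+1)/(M-\sqrt\alpha)$. We determine how far this can be improved. For small error probabilities, the alphabet needed for a widening factor $\kappa$ has size
$$\sqrt\alpha+\sqrt{\alpha-1}\int_0^1\frac{du}{\kappa-\sqrt{1-u^2}}$$
to within five symbols, uniformly in $\alpha$ and $\kappa$. The least sample overhead $\kappa^2-1$ is therefore asymptotic to $\pi^2(\alpha-1)4^{-B}$, whereas that of ICQ has order $2^{-B}$. For best-arm identification itself, we show that the optimal constant in the high-probability sample bound is $32\alpha\big(1+(\pi^2/4+o(1))(\alpha-1)4^{-B}\big)$. Both lower bounds allow arbitrary encoders, shared randomness and unlimited feedback.

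## 1 Introduction

In fixed-confidence best-arm identification, a learner must find the largest of $K$ unknown means with error probability at most $\delta$. Faizal et al. [1] consider a learner who sees no rewards. One agent per arm does the sampling, and it sends $B$ bits after $\alpha,\alpha^2,\alpha^3,\dots$ pulls. Their scheme, *Inflating Confidence for Quantization* (ICQ), adds the worst-case quantization error to the usual confidence width. When $\alpha<4^B$, Successive Elimination (SE) [2] with these widths loses only a constant factor in samples.

**Motivation.** Since the order of the sample bound is unchanged, that constant factor is the whole cost of short messages. The paper [1] leaves open both better quantizers and lower bounds. We address the two questions for messages of fixed length.

**Contributions.** ICQ prepares for a large jump of the empirical mean and a large estimation error in the same round. These two quantities are orthogonal linear functions of the rewards, so they share one large-deviation budget. After a large jump the estimation error must be smaller, and coarser quantization is affordable. We build a scheme, *Energy-Weighted Quantization* (EWQ), on this observation and prove the following.

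1. EWQ achieves any inflation $\kappa>1$ with an explicit number of symbols, and no protocol can save more than a constant number of them (Theorem 5).
2. An overhead $\kappa^2-1=\varepsilon$ takes $\frac12\log_2(1/\varepsilon)+O(1)$ bits per message (Corollary 6). ICQ takes $\log_2(1/\varepsilon)+O(1)$ bits, and no scheme with the pathwise guarantee used to analyze ICQ does better (Proposition 7).
3. Over all identification algorithms in the model, whether or not they use confidence intervals, the asymptotic cost of quantization is exactly $\frac{\pi^2}{4}(\alpha-1)4^{-B}$ (Theorem 8).

## 2 Related work

Order-optimal quantizers for regret minimization appear in [3, 4]. Quantized and exponentially sparse communication for best-arm identification appear in [5] and [6], respectively. More recent papers give upper and lower bounds for one bit per reward [7, 8] and for one bit per batch [9]. Those bounds hold up to constant or logarithmic factors, so they do not resolve the quantities studied here. The closest work is [1]. To our knowledge, neither quantity had a sharp bound before.

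The condition $M>\sqrt\alpha$ is a form of the data-rate theorem in control [10, 11]. Proposition 7 adapts the classical volume argument for bounded disturbances from that literature. The recursion inside EWQ is that of minimum-energy filtering [12, 13], and cutting an interval into cells of equal weight is the idea of companding [14]. We also use Gaussian linearization of quadratic forms [15], staggered quantizers [16] and the rectangle property of protocols [17]. What is new is the choice of weight, the inequality that controls its growth, and the matching converses.

## 3 Problem setup

**The distributed MAB.** Fix $K\ge2$, an interval $[a,b]$ and $0<\sigma\le(b-a)/2$. By translation, assume $a=-b$. The arms are independent. Arm $j$ yields i.i.d. rewards in $[a,b]$ with mean $\mu_j$, and each reward $X$ satisfies $\mathbb Ee^{\lambda(X-\mu_j)}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda$. When the best arm is unique we call it $*$ and put $\Delta_j=\mu_*-\mu_j$.

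**The communication model.** Fix integers $\alpha,M\ge2$. Before round $i$, the learner broadcasts any message and may permanently deactivate agents. Each active agent then brings its number of pulls to $t_i=\alpha^i$, and these agents simultaneously send one symbol of $[M]$ each. A symbol may be any function of the sender's rewards, the broadcasts and a shared random seed. The learner stops by deactivating all agents and naming any arm.

Write $\hat\mu_{j,i}$ for the average of the first $t_i$ rewards of arm $j$, and put
$$\rho=\sqrt\alpha,\qquad \beta=\sqrt{\alpha-1},\qquad L_i=\log(4Kt_i^2/\delta),\qquad U'_i=\sigma\sqrt{2L_i/t_i}.$$
Here $U'_i$ is the unquantized confidence width of [1].

**Performance metrics.** An *inflation* $\kappa>1$ is *achievable* if, for every small enough $\delta$, some protocol with all agents active gives the learner estimates $\tilde\mu_{j,i}$ after each round $i$ such that, on every instance,
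$$\mathbb P\big(\exists\, i,j:\ |\tilde\mu_{j,i}-\mu_j|>\kappa U'_i\big)\le\delta.\tag{1}$$
Let $\kappa^*(M)$ be the infimum of the achievable inflations. ICQ uses the widths $U_i=U'_i+(U'_i+U_{i-1})/M$. For $M>\rho$ its inflation is thus $\kappa_{\rm ICQ}=(M+1)/(M-\rho)$.

A *sample constant* $C$ is *achievable* if there is a constant $A$ with the following property. For every small enough $\delta$, some protocol, on every instance with a unique best arm, with probability at least $1-\delta$ names that arm after at most
$$C\sum_{j\ne *}\frac{\sigma^2}{\Delta_j^2}\Big(\log\frac1\delta+A\log\frac{e(b-a)}{\Delta_j}\Big)\tag{2}$$
pulls. Let $C^*(M)$ be the infimum of the achievable constants. This is the type of guarantee in [1, Theorem 6]. The elimination argument there gives $C^*(M)\le64\alpha\kappa_{\rm ICQ}^2$.

**Objective.** We determine $\kappa^*$ and $C^*$ using the functions
$$I(\kappa)=\int_0^1\frac{du}{\kappa-\sqrt{1-u^2}}=\frac{\kappa\arccos(-1/\kappa)}{\sqrt{\kappa^2-1}}-\frac\pi2,\qquad \Phi(\kappa)=\rho+\beta I(\kappa).$$
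On $(1,\infty)$, the function $\Phi$ decreases continuously from $\infty$ to $\rho$.

## 4 Proposed quantization scheme and algorithm

**High-level description.** Fix $\eta>0$ and $\gamma\in[\frac12,1)$, and let $r_i=(1+\eta)U'_i$. Note that $r_{i-1}\le\rho r_i$. Omitting the arm index, define the normalized error and the *energy* by
$$z_i=\frac{\hat\mu_i-\mu}{r_i},\qquad E_1=0,\qquad E_i=\gamma E_{i-1}+\Big(\frac{\hat\mu_i-\hat\mu_{i-1}}{\beta r_i}\Big)^2.$$
We will show that $z_i^2+E_i\le1$ with high probability. An inflation $\kappa$ then leaves room for a quantization error of $r_iw(E_i)$, where
$$w(q)=\kappa-\sqrt{1-q}.$$

**Quantization scheme.** Suppose $M>\Phi(\kappa)$. Take $\gamma$ so close to $1$ that $\Gamma=\max_{q\in[0,1]}w(q)/w(\gamma q)$ satisfies
$$\Gamma\rho+\beta I(\kappa)\le M.\tag{3}$$
The agent and the learner both maintain an interval $J_i$ of possible values of $\hat\mu_i$. They also maintain a lower bound $q_i(x)$ on the energy needed to reach each $x\in J_i$. The *weight* of such a pair is
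$$\operatorname{wt}(J,q)=\int_J\frac{dx}{2w(q(x))}.$$

> **Algorithm 1 (EWQ).** Set $J_1=[a,b]$ and $q_1=0$. In each round $i\ge2$:
>
> 1. Compute $p_i(y)=\min_{x\in J_{i-1}}\{\gamma q_{i-1}(x)+(y-x)^2/(\beta r_i)^2\}$.
> 2. Cut $D_i=\{y:p_i(y)\le1\}$ into $M$ closed intervals of equal weight under $p_i$.
> 3. The agent sends the position of $\hat\mu_i$ among the $M-1$ cut points. Let $J_i$ be the corresponding interval, and let $q_i$ be the restriction of $p_i$ to $J_i$.
>
> In every round, the estimate is $\tilde\mu_i=\min_{x\in J_i}\{x+r_iw(q_i(x))\}$.

**Details of the algorithm.** For identification, we track the arms with a coarse version of EWQ and spend most symbols on comparing the last two arms. Fix a small $\epsilon>0$ and put $\kappa=1+\epsilon$ and $\epsilon_0=\epsilon^{2/3}$. Define
$$W(x)=\epsilon+\min\{x^2/\beta^2,\epsilon^{1/3}\},\qquad c_\epsilon=\sqrt2\,(1+6\epsilon^{1/6})^{-2}.$$
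Let $g_0=0$ and $g_{m+1}=g_m+c_\epsilon W(g_m)$, ending at the first $n$ with $g_n\ge3\rho$. Put $g_{-m}=-g_m$ for $1\le m\le n$, and $g_{-n-1}=g_{-n-2}=-\infty$.

> **Algorithm 2 (EWQ-SE).** Each active agent runs EWQ with inflation parameter $1+\epsilon_0$ and $M_0=\lfloor\Phi(1+\epsilon_0)\rfloor+1$ symbols. In each round $i\ge2$:
>
> 1. If at least three arms are active, drop each $k$ for which some active $j$ has $\tilde\mu_{j,i}-\tilde\mu_{k,i}>(\sqrt2+2\epsilon_0)r_i$.
> 2. If the round starts with exactly two active arms, call them $j,k$, with $\tilde\mu_{j,i-1}\ge\tilde\mu_{k,i-1}$. The learner broadcasts these roles and $\bar\mu=(\tilde\mu_{j,i-1}+\tilde\mu_{k,i-1})/2$. Put
> $$X=\frac{\hat\mu_{j,i}-\bar\mu}{r_i}-\frac\kappa{\sqrt2},\qquad Y=\frac{\hat\mu_{k,i}-\bar\mu}{r_i}+\frac\kappa{\sqrt2}.$$
> Agent $j$ also reports the largest even index $m_X$ with $g_{m_X}\le X$. Agent $k$ also reports the largest odd index $m_Y$ with $g_{m_Y}\le Y$. Drop $k$ if $m_X>m_Y$. Drop $j$ if $\tilde\mu_{j,i}-\tilde\mu_{k,i}<-\sqrt2\kappa r_i$.
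> 3. If one arm remains, return it. If none remains, return any arm.

An agent only compares its empirical mean with thresholds fixed before the round. One symbol, giving its position among all these thresholds, carries both reports. So $M_0+n+1$ symbols suffice.

## 5 Analysis of the scheme and lower bounds

All proofs are in the Appendix. "Small enough $\delta$" never depends on the instance. The first two lemmas give achievability.

**Lemma 1.** *For small enough $\delta$, with probability at least $1-\delta$,*
$$z_{j,i}^2+E_{j,i}+z_{k,i}^2+E_{k,i}\le1\qquad\text{for all $i$ and all $j\ne k$.}$$

**Lemma 2.** *Assume (3) and let $\delta$ be small enough. If $E_1,\dots,E_i\le1$, then EWQ satisfies $|\tilde\mu_i-\hat\mu_i|\le r_iw(E_i)$.*

For the converses, we feed a protocol rewards whose mean shifts in the last batch. Put $\ell=\log(1/\delta)$ and $R_i=\sigma\sqrt{2\ell/t_i}$. Let $\nu_x$ be the law on $\{-\sigma,\sigma\}$ with mean $x$. It is an admissible reward law by Hoeffding's lemma.

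Let $Q^i_{x,u}$ be the law of $t_i$ independent rewards, of which the first $t_{i-1}$ have law $\nu_x$ and the rest have law $\nu_{x'}$. Here $x'$ is chosen so that $\mathbb E\hat\mu_i=x+\beta uR_i$. In the converses, all arms not mentioned are constantly $-\sigma$.

**Lemma 3.** *Let $j$ range over one or two arms, and fix numbers $u_j,z_j$ with $\sum_j(u_j^2+z_j^2)<1$. There is $c<1$ such that the following holds for small enough $\delta$. Suppose $t_i\ge\ell^2$, $i\le2\sqrt\ell$ and $|x_j|\le\ell^{-1/3}$. If an event has probability at least $M^{-Ki}$ under $\bigotimes_jQ^i_{x_j,u_j}$, then it has probability at least $\delta^c$ when the arms are i.i.d. with laws $\nu_{y_j}$, where $y_j=x_j+(\beta u_j+z_j)R_i$.*

Each shift $u$ will force the decoder to reserve a symbol for an interval of radius $w(u^2)R_i$. The next lemma counts disjoint intervals of this kind.

**Lemma 4.** *For every $\kappa>1$ there are $0=u_0<\dots<u_n<1$, with $2n\ge\beta I(\kappa)-5$, such that the open intervals with centers $\beta u_m$ and radii $w(u_m^2)$ are disjoint.*

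**Theorem 5.** *Let $\kappa>1$.*

*(i) If $M>\Phi(\kappa)$, then $\kappa$ is achievable.*

*(ii) If $\kappa$ is achievable, then $M\ge\Phi(\kappa)-5$.*

**Corollary 6.** *For $M>\rho$ we have $\kappa^*(M)\ge\beta/(M-\rho+5)$. For fixed $\alpha$ and $M\to\infty$,*
$$\kappa^*(M)^2=1+\frac{\pi^2(\alpha-1)}{M^2}+O(M^{-3}).$$

The first bound shows that ICQ is asymptotically optimal near its threshold: if $\rho/M\to1$ and $M-\rho\to\infty$, then $\kappa_{\rm ICQ}/\kappa^*\to1$. For fixed $\alpha$, however, $\kappa_{\rm ICQ}^2-1\sim2(\rho+1)/M$, which is of larger order than the optimum.

This loss is inherent in the guarantee of [1, Lemma 2]. Call a deterministic causal $M$-symbol quantizer *pathwise valid* if the following holds for every $\mu\in[a,b]$ and every real sequence $(\hat\mu_i)$: whenever $|\hat\mu_i-\mu|\le U'_i$ for all $i$, also $|\tilde\mu_i-\mu|\le\kappa U'_i$ for all $i$.

**Proposition 7.** *A pathwise valid quantizer has $M>\rho$ and $\kappa\ge(M-1)/(M-\rho)$.*

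Our last result covers every identification protocol of Section 3.

**Theorem 8.** *For fixed $K\ge2$ and $\alpha\ge2$, as $M\to\infty$,*
$$C^*(M)=32\alpha\Big(1+\Big(\frac{\pi^2}4+o(1)\Big)\frac{\alpha-1}{M^2}\Big).$$
*EWQ-SE attains the upper bound.*

The change from $64\alpha$ to $32\alpha$ comes from the standard step of testing differences of means. The cost of quantization is the second term. It is a quarter of the cost in Corollary 6, so identification needs asymptotically one bit less per message than estimation at the same overhead.

**Remark 1.** The results concern the regime of [1]: synchronous geometric rounds, deterministic confidence widths, and sample bounds that hold with probability $1-\delta$ for small $\delta$. We make no claim about expected sample counts or variable-length messages.

## 6 Numerical comparison

The table evaluates our formulas for the overhead $\kappa^2-1$ at $\alpha=2$. The entries are rounded values of the bounds, not simulation results.

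| $B$ | ICQ | Pathwise lower bound | EWQ | Lower bound for all protocols |
|---|---|---|---|---|
| 3 | 86.8% | 13.0% | 13.3% | 5.17% |
| 4 | 35.8% | 5.76% | 3.47% | 2.05% |
| 6 | 7.86% | 1.33% | 0.233% | 0.201% |
| 8 | 1.91% | 0.326% | 0.0149% | 0.0144% |

In the rows with $B\ge4$, EWQ beats every pathwise valid quantizer.

## 7 Conclusion

We found the alphabet size needed for a given confidence inflation to within five symbols. We also found the leading cost of quantization in best-arm identification. The five-symbol gap matters for $B\le2$, where the exact optimum remains open. The exact value of $C^*(M)$ at fixed $M$ is also open.

## Appendix A: Proofs

### Proof of Lemma 1

Fix an arm and a round $i$. Put
$$\xi_1=\frac{\sqrt{t_i}(\hat\mu_i-\mu)}\sigma,\qquad \xi_m=\frac{\sqrt{t_m}(\hat\mu_m-\hat\mu_{m-1})}{\beta\sigma}\quad(2\le m\le i).$$
The coefficient vectors of the averages $\hat\mu_m$ and $\hat\mu_{m'}$ have inner product $1/t_{\max(m,m')}$. It follows that the $\xi_m$ are orthonormal linear forms in the variables $(X_s-\mu)/\sigma$, where $X_s$ is the $s$th reward. For $\lambda_m\in[0,1)$ and independent standard Gaussians $G_m$, we therefore have
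$$\mathbb Ee^{\frac12\sum\lambda_m\xi_m^2}=\mathbb Ee^{\sum\sqrt{\lambda_m}G_m\xi_m}\le\mathbb Ee^{\frac12\sum\lambda_mG_m^2}=\prod_m(1-\lambda_m)^{-1/2}.$$
For small $\delta$, $L_{m+1}/L_m\le\gamma^{-1/2}$ for all $m$. Hence
$$(1+\eta)L_i(z_i^2+E_i)\le\frac1{2(1+\eta)}\Big(\xi_1^2+\sum_{m=2}^i\gamma^{(i-m)/2}\xi_m^2\Big).$$
The weights are summable, so the exponential of the left side has expectation at most a constant $A_0=A_0(\eta,\gamma)$.

By independence and Markov's inequality, a given pair of arms violates the claim in round $i$ with probability at most $A_0^2e^{-(1+\eta)L_i}\le A_0^2\delta^{1+\eta}t_i^{-2}$. The sum over pairs and rounds is at most $\delta$ for small $\delta$. ∎

### Proof of Lemma 2

We first prove by induction that $q_i:J_i\to[0,1]$ is continuous and convex, and that
$$\hat\mu_i\in J_i,\qquad q_i(\hat\mu_i)\le E_i,\qquad \operatorname{wt}(J_i,q_i)\le r_i.$$
For $i=1$ the weight is $(b-a)/(2(\kappa-1))$, which is at most $r_1$ for small $\delta$.

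Let $i\ge2$. The function $p_i$ is a partial minimum of a jointly convex function, so it is convex. It is finite, tends to infinity, and has minimum at most $\gamma<1$. Thus $D_i$ is a nondegenerate compact interval. Taking $x=\hat\mu_{i-1}$ in the minimum gives $p_i(\hat\mu_i)\le E_i\le1$. This proves the first two assertions.

For $s\in[0,1]$, the set $\{p_i\le s\}$ lies within distance $\beta r_i\sqrt s$ of $\{x\in J_{i-1}:\gamma q_{i-1}(x)\le s\}$. The latter set is an interval, possibly empty. So the lengths satisfy
$$|\{p_i\le s\}|\le|\{\gamma q_{i-1}\le s\}|+\beta r_i\,|\{u:u^2\le s\}|.$$
Since $1/(2w)$ is positive, continuous and decreasing, there is a positive measure $\tau$ on $[0,1]$ with $\tau([q,1])=1/(2w(q))$. Integrating the last inequality against $\tau(ds)$ gives
$$\operatorname{wt}(D_i,p_i)\le\operatorname{wt}(J_{i-1},\gamma q_{i-1})+\beta r_iI(\kappa)\le(\Gamma\rho+\beta I(\kappa))r_i\le Mr_i.$$
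Each of the $M$ cells thus has weight at most $r_i$, completing the induction.

The function $\omega=w\circ q_i$ is convex, because $w$ is convex and increasing. For $x<y$ in $J_i$, Cauchy–Schwarz and convexity give
$$r_i\ge\int_x^y\frac1{2\omega}\ge\frac{(y-x)^2}{2\int_x^y\omega}\ge\frac{y-x}{\omega(x)+\omega(y)}.$$
Hence $y-r_i\omega(y)\le x+r_i\omega(x)$ for all $x,y\in J_i$. By its definition, $\tilde\mu_i$ is therefore within $r_i\omega(y)$ of every $y\in J_i$. Take $y=\hat\mu_i$. ∎

### Proof of Lemma 3

Under $\nu_y$, the ratio $d\nu_x/d\nu_y$ has mean $1$ and variance $(x-y)^2/(\sigma^2-y^2)$. It tends to $1$ uniformly as $x,y\to0$. For fixed $p>1$, Taylor's theorem gives
$$\mathbb E_{\nu_y}\Big(\frac{d\nu_x}{d\nu_y}\Big)^p\le\exp\Big((1+o(1))\,p(p-1)\frac{(x-y)^2}{2\sigma^2}\Big).$$
All means occurring in the lemma tend to $0$ uniformly.

Let $m_1,\dots,m_{t_i}$ be the reward means under $Q^i_{x,u}$. Let $\bar m=x+\beta uR_i$ be their average, and let $y=\bar m+zR_i$. Then
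$$\sum_s(m_s-y)^2=\frac{t_it_{i-1}}{t_i-t_{i-1}}(\bar m-x)^2+t_i(\bar m-y)^2=2\sigma^2\ell\,(u^2+z^2).$$
Write $Q$ and $P$ for the two joint laws in the lemma, and $V=\sum_j(u_j^2+z_j^2)$. Multiplying over the rewards gives $\mathbb E_P(dQ/dP)^p\le\exp((1+o(1))p(p-1)V\ell)$. By Hölder's inequality, every event $F$ satisfies
$$P(F)\ge Q(F)^{p/(p-1)}\,\delta^{(1+o(1))pV}.$$
Since $M^{-Ki}=\delta^{o(1)}$, it suffices to choose $p>1$ and $c$ with $pV<c<1$. ∎

### Proof of Lemma 4

Put $\chi=\sqrt{\kappa^2-1}$ and $G(u)=\kappa+\sqrt{1-u^2}$, so that
$$\omega(u):=w(u^2)=\frac{\chi^2+u^2}{G(u)}.$$
Let $u_*=\beta/\rho$. Then $\sqrt{1-u_*^2}=u_*/\beta=1/\rho$.

Starting from $u_0=0$, let $u_{m+1}$ be the least $v\in(u_m,u_*]$ with $\beta(v-u_m)\ge\omega(u_m)+\omega(v)$. Stop at $u_n$ when no such $v$ exists. The resulting open intervals are disjoint.

These points divide $[0,u_*]$ into at most $n+1$ nondegenerate pieces $[x,y]$. By continuity, each satisfies $\beta(y-x)\le\omega(x)+\omega(y)$. Since $G$ decreases,
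$$\beta(y-x)G(y)\le2(\chi^2+xy)+(y-x)^2.$$
We also have
$$\int_x^y\frac{du}{\chi^2+u^2}=\frac1\chi\arctan\frac{\chi(y-x)}{\chi^2+xy}\le\frac{y-x}{\chi^2+xy}.$$
Combining the two, and using $G(y)-(y-x)/\beta\ge\kappa\ge1$, we get
$$\frac\beta2\int_x^y\frac{du}{\omega(u)}\le\frac{G(x)}{G(y)-(y-x)/\beta}\le1+G(x)-G(y)+\frac{y-x}\beta.$$
The sum over the pieces is at most $n+1+(1-1/\rho)+1/\rho=n+2$.

On $[u_*,1]$ we have $\omega\ge1-1/\rho$. This range contributes at most $\beta(\rho-\beta)/(2(\rho-1))$, which is at most $\frac12$ because $(\beta-1)(\rho-\beta-1)\le0$. Hence $\beta I(\kappa)\le2n+5$. ∎

### Proof of Theorem 5

(i) Choose $\kappa'\in(1,\kappa)$ with $M>\Phi(\kappa')$. Run EWQ with parameter $\kappa'$ and $1+\eta=\kappa/\kappa'$. On the event of Lemma 1, Lemma 2 gives
$$|\tilde\mu_i-\mu|\le r_i\big(\kappa'-\sqrt{1-E_i}+|z_i|\big)\le\kappa'r_i=\kappa U'_i.$$

(ii) Let $\kappa_0$ be achievable. By continuity of $\Phi$, it suffices to prove the bound for each $\kappa>\kappa_0$. Take $u_0,\dots,u_n$ from Lemma 4, and take $\lambda\in(0,1)$ with $\kappa_0+1-\lambda<\kappa$.

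Let $i_0$ be the first round with $t_{i_0}\ge\ell^2$, and let $i_1=i_0+\lfloor\sqrt\ell\rfloor$. Define
$$\mathcal X=\{2\kappa R_{i_1}m:\ m=0,1,\dots,\lfloor\rho^{i_1-i_0}\rfloor\}\subseteq[0,2\kappa R_{i_0}].$$

*Fixing the seed.* Consider the instances in which arm 1 has law $\nu_y$, where
$$y=x+\big(\beta u\pm\lambda\sqrt{1-u^2}\big)R_i,\qquad x\in\mathcal X,\quad u\in\{\pm u_0,\dots,\pm u_n\},\quad i_0<i\le i_1.\tag{4}$$
There are $N=\delta^{-o(1)}$ of them. By averaging, we can fix the seed so that the event in (1) has probability at most $N\delta$ on each. The estimate for arm 1 after round $i$ is now a function $\tilde\mu(h)$ of the word $h\in[M]^i$ sent by agent 1.

*Locating the estimates.* For $x,u,i$ as in (4) and small $\delta$, we claim that
$$Q^i_{x,u}(h)\ge M^{-i}\quad\Longrightarrow\quad|\tilde\mu(h)-x-\beta uR_i|<w(u^2)R_i.\tag{5}$$
Indeed, $u^2+\lambda^2(1-u^2)<1$. By Lemma 3, the word $h$ has probability at least $\delta^c>N\delta$ under both signs in (4). Both values of $y$ must therefore lie within $\kappa_0U'_i$ of $\tilde\mu(h)$. So the distance in (5) is at most $\kappa_0U'_i-\lambda\sqrt{1-u^2}R_i$. The claim follows because $U'_i/R_i\to1$ uniformly for $i\le i_1$.

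*Counting words.* For $x\in\mathcal X$, build words $h_i(x)$ by repeatedly appending a most likely next symbol under $\nu_x$. Then $h_i(x)$ has probability at least $M^{-i}$ under $\nu_x$. Call these words *live*.

Let $h$ be a live word of length $i-1$, where $i_0<i\le i_1$. Let $x_-$ and $x_+$ be the least and greatest $x\in\mathcal X$ with $h_{i-1}(x)=h$. By (5) with $u=0$, each live one-symbol extension of $h$ has its estimate in
$$\big(x_--w(0)R_i,\ x_++w(0)R_i\big).\tag{6}$$
Now consider the $2n$ laws $Q^i_{x_+,u_m}$ and $Q^i_{x_-,-u_m}$ for $1\le m\le n$. Under each of them $h$ has probability at least $M^{-(i-1)}$, so some extension has probability at least $M^{-i}$. By (5) and Lemma 4, the estimates of these $2n$ extensions are distinct and lie outside (6). Hence $h$ has at most $M-2n$ live extensions.

Finally, (5) with $u=0$ shows that different points of $\mathcal X$ have different words $h_{i_1}(x)$. Therefore
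$$\rho^{i_1-i_0}\le|\mathcal X|\le M^{i_0}(M-2n)^{i_1-i_0}.$$
Since $i_0=O(\log\ell)$, letting $\delta\to0$ gives $M\ge\rho+2n\ge\Phi(\kappa)-5$. ∎

### Proof of Corollary 6

For $M>\rho$, Theorem 5 gives $M\le\Phi(\kappa^*)\le M+5$. The first claim follows from $I(\kappa)\ge1/\kappa$. The second follows from $I(\kappa)=\pi/\sqrt{\kappa^2-1}+O(1)$ as $\kappa\downarrow1$. ∎

### Proof of Proposition 7

Choose $i_0$ such that $U'_i$ decreases from $i_0$ on and $U'_{i_0}\le\min\{b,U'_1,\dots,U'_{i_0}\}$. Consider the sequences with $\hat\mu_i=0$ for $i\le i_0$ and $|\hat\mu_{i+1}-\hat\mu_i|\le U'_i-U'_{i+1}$ afterwards.

For $i\ge i_0$, every $\mu$ within $U'_i$ of $\hat\mu_i$ lies in $[a,b]$ and satisfies the first $i$ confidence bounds. We may continue the sequence constantly at $\mu$. Pathwise validity therefore forces $|\tilde\mu_i-\hat\mu_i|\le(\kappa-1)U'_i$.

Let $S_i$ be the set of values of $\hat\mu_i$ compatible with a given transcript. Its outer measure satisfies $|S_i|\le2(\kappa-1)U'_i$. If $S_i$ is nonempty, the possible next values have outer measure at least $|S_i|+2(U'_i-U'_{i+1})$. So we can choose successive symbols with
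$$M|S_{i+1}|\ge|S_i|+2(U'_i-U'_{i+1}).$$
Let $v=\liminf|S_i|/(2U'_i)$, so that $0\le v\le\kappa-1$. Since $U'_i/U'_{i+1}\to\rho$, we obtain $Mv\ge\rho v+\rho-1$. This gives $M>\rho$ and $\kappa-1\ge(\rho-1)/(M-\rho)$. ∎

### Proof of Theorem 8: upper bound

Take $\epsilon$ small in terms of $\alpha$, and let $\eta>0$ be arbitrary.

*Alphabet size.* The function $W$ is $2\epsilon^{1/6}$-Lipschitz. Hence each grid cell has $\int dx/W\ge\sqrt2-o(1)$, uniformly as $\epsilon\to0$. At least $n-1$ cells lie in $[0,3\rho]$, and
$$\int_0^{3\rho}\frac{dx}{W(x)}\le\frac{\pi\beta}{2\sqrt\epsilon}+3\rho\epsilon^{-1/3}.$$
Also $M_0=O(\epsilon^{-1/3})$. Thus $M_0+n+1\le(1+o(1))\pi\beta/\sqrt{8\epsilon}$. With $M$ symbols we can therefore take
$$\kappa^2=(1+\epsilon)^2=1+(1+o(1))\frac{\pi^2\beta^2}{4M^2}.\tag{7}$$

From now on, work on the event of Lemma 1. For active arms $j,k$ in round $i\ge2$, put $E=E_{j,i}+E_{k,i}$ and $s=\sqrt{1-E}$, and let
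$$\theta=\frac{\mu_j-\mu_k}{r_i},\qquad d=\frac{\hat\mu_{j,i}-\hat\mu_{k,i}}{r_i},\qquad\tilde d=\frac{\tilde\mu_{j,i}-\tilde\mu_{k,i}}{r_i}.$$
By concavity, $\sqrt{1-E_{j,i}}+\sqrt{1-E_{k,i}}\ge1+s$. Lemmas 1 and 2 then give
$$|d-\theta|\le\sqrt2s,\qquad|\tilde d-d|\le2\epsilon_0+1-s.\tag{8}$$

*At least three active arms.* By (8), $|\tilde d-\theta|\le\sqrt2+2\epsilon_0$. So step 1 keeps the best arm and drops each $k$ with $\Delta_k>(2\sqrt2+4\epsilon_0)r_i$.

*Two active arms.* We show that step 2 keeps the better arm, and drops the other if $|\theta|>2\sqrt2\kappa$.

Put $V_j=(\hat\mu_{j,i}-\tilde\mu_{j,i-1})/r_i$, and define $V_k$ likewise. Lemma 2 in round $i-1$, together with $E_{j,i-1}\le2E_{j,i}$, gives $|V_j|\le\rho\epsilon_0+2\rho E_{j,i}+\beta\sqrt{E_{j,i}}$. The midpoint $Z=(X+Y)/2$ equals $(V_j+V_k)/2$, so
$$|Z|\le\tfrac12(|V_j|+|V_k|)\le\rho\epsilon_0+\rho E+\beta\sqrt{E/2}<3\rho.\tag{9}$$

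Let $T=\sqrt{\epsilon+E/2}$. We claim that
$$c_\epsilon W(Z)\le\sqrt2T^2\le\sqrt2(\kappa-s).\tag{10}$$
The second inequality follows from $s\le1-E/2$. The first is immediate if $E/2\ge\epsilon^{1/3}$. Otherwise $\epsilon_0\le\epsilon^{1/6}T$ and $E\le3\epsilon^{1/6}T$. Since $\rho/\beta\le\sqrt2$, (9) gives $|Z|/\beta\le\sqrt{E/2}+6\epsilon^{1/6}T$. Hence $\sqrt{W(Z)}\le(1+6\epsilon^{1/6})T$, which proves (10).

If $Y<g_m<X$ for some $m$, then $m_X\ge m-1\ge m_Y$, and parity gives $m_X>m_Y$. Symmetrically, $X<g_m<Y$ gives $m_X<m_Y$. If no grid point lies strictly between $X$ and $Y$, then both lie in one cell containing $Z$, and so $|X-Y|\le c_\epsilon W(Z)$.

By (10), the comparison of $m_X$ and $m_Y$ thus finds the sign of $X-Y=d-\sqrt2\kappa$ whenever $|d-\sqrt2\kappa|>\sqrt2(\kappa-s)$. By (8), arm $k$ is kept if $\theta<0$ and dropped if $\theta>2\sqrt2\kappa$.

For the rule that drops $j$, there are two cases.

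- Suppose $(\sqrt2-1)(1-s)\ge2\epsilon_0$. Then (8) gives $|\tilde d-\theta|\le\sqrt2$. So $j$ is kept if $\theta>0$ and dropped if $\theta<-2\sqrt2\kappa$.
- Otherwise $E<10\epsilon_0$. Since $\tilde\mu_{j,i-1}\ge\tilde\mu_{k,i-1}$, (9) gives $d\ge-|V_j|-|V_k|\ge-O(\sqrt{\epsilon_0})$. For small $\epsilon$, both $d$ and $\tilde d$ exceed $-1$. So $j$ is kept. It need not be dropped, because $\theta>-1-\sqrt2>-2\sqrt2\kappa$.

*Number of pulls.* Suppose $\Delta_k\le\lambda r_{i-1}$ with $1\le\lambda\le4$. Then $t=t_{i-1}$ satisfies
$$t\le H\big(\log(4K/\delta)+2\log t\big),\qquad H=2(1+\eta)^2\lambda^2\sigma^2/\Delta_k^2.$$
Apply $2\log t\le\zeta t/H+2\log(2H/\zeta)$ with $\zeta=\eta/(1+\eta)$. For a constant $A=A(K,\eta)$, this gives
$$t_i\le\frac{\lambda^2}8N_k,\qquad N_k=16\alpha(1+\eta)^3\frac{\sigma^2}{\Delta_k^2}\Big(\log\frac1\delta+A\log\frac{e(b-a)}{\Delta_k}\Big).$$

Let a suboptimal arm $k$ be active in round $i\ge2$. By the preceding steps we may take $\lambda=2\sqrt2+4\epsilon_0$. If only two arms were active in round $i-1$, we may take $\lambda=2\sqrt2\kappa$. For $i=2$ both choices are valid, because $r_1\ge b-a$ for small $\delta$. So arm $k$ is pulled $T_k\le(1+\sqrt2\epsilon_0)^2N_k$ times, and the algorithm stops with the best arm.

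Let $i$ be the last round.

- If two arms were active in round $i-1$, call them $*$ and $k$. Each is pulled at most $\kappa^2N_k$ times, and each other arm $k'$ is pulled at most $2N_{k'}$ times.
- If at least three were active, then $\sum_{k\ne*}T_k\ge t_i+t_{i-1}$. The best arm has $t_i$ pulls, so the total is at most $(2-\frac1{\alpha+1})\sum_{k\ne*}T_k$. For small $\epsilon$ this is at most $2\sum_{k\ne*}N_k$.

In both cases the total is at most $2\kappa^2\sum_{k\ne*}N_k$. Letting $\eta\to0$ gives $C^*(M)\le32\alpha\kappa^2$, with $\kappa$ as in (7). ∎

### Proof of Theorem 8: lower bound

Fix $\zeta\in(0,1)$. Let $\chi>0$ be small in terms of $\zeta$ and $\alpha$, and put $\kappa=\sqrt{1+\chi^2}$. We show that if some $C<32\alpha\kappa^2$ is achievable, then
$$M\ge\frac{(\pi/2-\zeta)\beta}{(1+\zeta)\chi}-1.\tag{11}$$
The choice $\chi=(\pi/2-\zeta)\beta/((1+\zeta)(M+2))$ violates (11). For large $M$ it therefore gives $C^*(M)\ge32\alpha(1+\chi^2)$, and the theorem follows as $\zeta\to0$.

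Let $i$ be the first round with $t_i\ge\ell^2$, and put $R=R_i$. Arms 1 and 2 have laws $\nu_{\mu_1}$ and $\nu_{\mu_2}$ with means $O(R)$. Let $S$ be the event that agent 1 or agent 2 is inactive in round $i+1$.

*Ties force continuation.* If $\mu_1=\mu_2$, then $\mathbb P(S)\le4\delta$. To see this, let $S_1$ be the event that agent 1 is inactive in round $i+1$. Split $S_1$ according to whether arm 1 is eventually returned. Each part depends on arm 1 only through its first $t_i$ rewards, so its probability is continuous in $\mu_1$. One part has probability at most $\delta$ when $\mu_1<\mu_2$, and the other when $\mu_1>\mu_2$. Hence $\mathbb P(S_1)\le2\delta$ at the tie. The same holds for agent 2.

*Gaps force deactivation.* If $\mu_1-\mu_2=2\sqrt2\kappa R$, then the bound (2) equals $(1+o(1))Ct_i/(16\kappa^2)$. This is less than $2t_{i+1}$ for small $\delta$. Hence $\mathbb P(S^c)\le\delta$.

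*A family of shifts.* Put $\phi=(1+\zeta)\chi/\beta$. For the integers $m$ with $|m\phi|\le\pi/2-\zeta$, define
$$v_m=\frac{\beta\chi}{\sqrt2}\tan(m\phi).$$
With $x=\kappa R/\sqrt2$, let $Q[v,v']=Q^i_{x,\,v/\beta}\otimes Q^i_{-x,\,v'/\beta}$.

Take two of these points $v<v'$, and put $D=v'-v$ and $\bar v=(v+v')/2$. We compare $Q[v,v']$ with the tie $\mu_1=\mu_2=\bar vR$. We compare $Q[v',v]$ with the gap instance $\mu_{1,2}=(\bar v\pm\sqrt2\kappa)R$. In both comparisons, the sum $\sum_j(u_j^2+z_j^2)$ of Lemma 3 equals
$$V=\frac{v^2+v'^2}{\beta^2}+\Big(\kappa-\frac D{\sqrt2}\Big)^2.$$
Let $\psi\in[\phi,\pi)$ be the difference of the two angles. The subtraction formula for the tangent gives
$$\chi^2+\frac{2vv'}{\beta^2}=\frac{\sqrt2\chi D}\beta\cot\psi\le\frac{\sqrt2D}{1+\zeta}.$$
Using $\beta\ge1$ and $\kappa\ge1$, we obtain
$$V-1\le D\Big(\frac{\sqrt2}{1+\zeta}-\sqrt2+\frac32D\Big).$$
This is negative for small $\chi$, because $D\le\sqrt2\beta\chi\cot\zeta$. So Lemma 3 applies to every such comparison.

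*Distinct symbols.* The number $N$ of these tie and gap instances does not depend on $\delta$. By averaging, fix the seed so that $\mathbb P(S)\le4N\delta$ on each tie and $\mathbb P(S^c)\le4N\delta$ on each gap instance. Regard inactive agents as sending a fixed symbol. The transcript of the first $i$ rounds now determines whether $S$ occurs.

All the laws $Q[v,v']$ agree on the first $i-1$ rounds. Choose a transcript $h$ of those rounds with probability at least $M^{-K(i-1)}$. The rewards that produce $h$ form a product set over the agents. So, given $h$, the next symbols are independent. The law of agent 1's symbol depends only on $v$, that of agent 2's symbol depends only on $v'$, and the other symbols are determined. Let $f_1(v)$ and $f_2(v')$ be most likely symbols of the two agents.

Suppose $f_1(v_m)=f_1(v_{m'})$ for even indices $m<m'$. Extend $h$ by this symbol, by $f_2(v_{m+1})$ and by the symbols of the other agents. The extended transcript has probability at least $M^{-Ki}$ under both $Q[v_m,v_{m+1}]$ and $Q[v_{m'},v_{m+1}]$.

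By Lemma 3, for small $\delta$ this transcript has probability at least $\delta^c>4N\delta$ on one of the ties and on one of the gap instances. The tie forces $S^c$ on this transcript and the gap forces $S$, which is a contradiction.

Hence $f_1$ is injective on the points with even index. There are at least $(\pi/2-\zeta)/\phi-1$ of them, which proves (11). ∎
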